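# A direct proof of the algebraic characterisation of Eve-positional ω-regular languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Colcombet and Idir: an ω-regular language is Eve-positional if and only if it satisfies three local preference properties. Here arenas may contain ε-moves. The equivalence also holds without ε-moves if one strategy is required to win from the whole winning region. When both conventions are dropped, the properties remain sufficient, but one degenerate instance is no longer necessary.

The earlier proofs rest on the 1-to-2-player lift of Casares and Ohlmann. Ours uses only basic facts on ω-regular languages and the positionality of parity games, and yields the lift as a by-product. Its new ingredient is an elementary interleaving lemma for finite monoids.

## 1 Introduction

### Context

In a game on a graph, Eve and Adam build an infinite path, each choosing the next edge at the vertices they own. Eve wins if the labels along the path spell a word of a given language $L$. In reactive synthesis, $L$ is a specification and a winning strategy is a controller, so one wants to know which languages admit simple strategies.

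**ω-regular languages.** These are the languages of infinite words recognised by finite deterministic parity automata. When $L$ is ω-regular, it is enough for Eve to remember the current state of such an automaton.

**Eve-positionality.** For some languages she can forget even this state, and choose her move from the current vertex alone. These languages are called *Eve-positional*. Colcombet and Idir [5] characterised the ω-regular ones by three implications between membership statements.

### Contribution

We give a direct proof of their characterisation. A language $L\subseteq C^\omega$ satisfies the *local preference properties* if, for all $u,u'\in C^*$, $v,v'\in C^+$ and $w,w'\in C^\omega$:

- **(P1)** if $uw\in L$ and $u'w'\in L$, then $uw'\in L$ or $u'w\in L$;
- **(P2)** if $uvw\in L$, then $uv^\omega\in L$ or $uw\in L$;
- **(P3)** if $u(vv')^\omega\in L$, then $uv^\omega\in L$ or $uv'^\omega\in L$.

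**Theorem 1.** *For an ω-regular language $L$ over a finite alphabet $C$, the following are equivalent. Unless restricted, arenas have arbitrary cardinality and may contain ε-moves.*

- *(a) $L$ satisfies the local preference properties.*
- *(b) $L$ is Eve-positional over all arenas.*
- *(c) $L$ is uniformly Eve-positional over all arenas.*
- *(d) $L$ is uniformly Eve-positional over finite ε-free Eve-only arenas.*

The equivalence of (a) and (b) is the theorem of [5]; Remark 6 explains why ε-moves must be allowed in (b). The equivalence of (c) and (d) is the 1-to-2-player lift of Casares and Ohlmann [3], which is assumed in [5] and proved here.

We take only two classical results for granted.

**Theorem 2** ([2, 11, 12]). *The ω-regular languages are exactly those recognised by finite deterministic parity automata. They are closed under Boolean operations, and each non-empty one contains an ultimately periodic word.*

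**Theorem 3** ([7]; see also [16]). *In a parity game with finitely many priorities, on an arena of any cardinality, Eve has a positional strategy that wins from every vertex of her winning region.*

The difficult implication, from (a) to (c), takes three steps.

1. By (P3), two losing cycles, each cut into pieces, can be interleaved into a losing cycle that uses every piece. This is a statement about finite monoids (Lemma 8).
2. Consequently, between any two states of a parity automaton for $L$, an ε-transition can be added in one direction or the other without changing the language (Lemma 9).
3. Above each vertex of a game, these transitions form a tournament on the states from which Eve wins. She plays as if the automaton were in a state reachable from all the others (Lemma 10).

### Related works

**Earlier proofs.** Colcombet and Idir [5] derive (d) from (a) by merging memory states, and then invoke the lift. Newman and Plummer [13] independently found a very similar characterisation, also through the lift. The proof of the lift is the technical core of the long article [3]. It transforms parity automata into so-called signature automata, using normal forms and history-determinism, and then builds universal graphs. We need none of these tools. A later, shorter argument of Casares and Ohlmann [4] starts from a hypothesis on two-player games and, as they point out, does not recover the 1-to-2-player lift. Idir [8] gives a further characterisation by a restricted form of Büchi automata.

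**Borrowed ideas.** The conclusion of Lemma 9 is the *ε-completeness* of Casares and Ohlmann [3, 4]. Adding ε-transitions greedily is also their idea, and they prove that ε-completeness implies positionality. Lemma 10 is a compact version of that implication. It uses the classical signatures of [14, 7, 15], with a tournament in place of a universal graph. The arenas of Lemma 5 are essentially those of [5].

The exchange argument that ends Lemma 7 goes back to Colcombet and Niwiński [6] (see also [17, Lemma 14]), in a setting where both winning and losing cycles are closed under concatenation. Our passage to a minimal idempotent was suggested by the use of safe components in [1, 3]. Lemma 8 can be read as a weak form of Kopczyński's concavity [9, 10]. To our knowledge, this lemma and the resulting direct passage from (a) to ε-completeness are new.

### Structure of the paper

Section 2 fixes notation, and Section 3 contains the proof of Theorem 1.

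## 2 General definitions

### 2.1 Words and languages

The alphabet $C$ is finite. We write $C^*$, $C^+$ and $C^\omega$ for the sets of finite, non-empty finite and infinite words, and $\varepsilon$ for the empty word. By convention $\varepsilon^\omega=\varepsilon$, which belongs to no subset of $C^\omega$. Words $uv^\omega$ with $v\in C^+$ are *ultimately periodic*. The *residuals* of $L$ are the languages $u^{-1}L=\{w\mid uw\in L\}$.

An element $e$ of a finite monoid $M$ is *idempotent* if $ee=e$. In that case $eMe$ is a monoid with identity $e$. Idempotents are partially ordered by setting $e\le f$ when $ef=fe=e$. We let $N\geq1$ be an integer such that $s^N$ is idempotent for all $s\in M$. Note that $s^N\le e$ whenever $s\in eMe$.

### 2.2 Graphs and automata

Graphs are directed and may have parallel edges. When edges are labelled in $C\cup\{\varepsilon\}$, the *label* of a path is the concatenation of the labels of its edges. When edges carry *priorities* from a finite set of natural numbers, an infinite path is *accepting* if the least priority that it sees infinitely often is even.

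A *deterministic parity automaton* $\mathcal A$ has a finite set of states $Q$, an initial state $q_0$, and exactly one transition $q\xrightarrow{c:k}q'$ for each $q\in Q$ and $c\in C$. Its priorities $k$ lie in $\{0,\dots,d\}$, where we take $d$ even. Let $L_q$ be the set of labels of accepting paths from $q$. The automaton recognises $L=L_{q_0}$. We assume that all states are reachable, so each $L_q$ is a residual of $L$.

For $z\in C^*$, let $h(z)$ record, for each state $q$, the state reached by reading $z$ from $q$ and the least priority seen on the way ($\infty$ if $z=\varepsilon$). Since $h(z)$ and $h(z')$ determine $h(zz')$, the map $h$ is a morphism onto a finite monoid. Moreover, $h(z)$ determines whether $z^\omega\in L_q$.

Let $\Delta_0$ consist of the transitions of $\mathcal A$ and a loop $q\xrightarrow{\varepsilon:d}q$ on each state. An *extension* of $\mathcal A$ is a set of transitions $\Delta$ with
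$$\Delta_0\subseteq\Delta\subseteq Q\times(C\cup\{\varepsilon\})\times\{0,\dots,d+1\}\times Q .$$
An infinite path in $\Delta$ starting in a state $q$ is *bad* if it is accepting and its label lies in $C^\omega\setminus L_q$. An extension is *sound* if it has no bad path. The extension $\Delta_0$ is sound, because its ε-loops do not affect the acceptance of a path with an infinite label.

### 2.3 Games and strategies

An *arena* is a graph without sinks whose vertices are partitioned between Eve and Adam. Its edges, or *moves*, are labelled in $C\cup\{\varepsilon\}$, and no infinite path consists of ε-moves only. It is *ε-free* if it has no ε-move, and *Eve-only* if Eve owns every vertex. A *play* is an infinite path. In an *$L$-game*, Eve wins the plays whose label is in $L$. In a *parity game*, moves carry priorities instead, and she wins the accepting plays.

A *strategy* for Eve chooses a next move after each finite path ending in one of her vertices. It is *positional* if the choice depends only on that vertex. It *wins from* $v$ if Eve wins all plays from $v$ that follow it. Her *winning region* is the set of vertices from which some strategy wins.

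A language $L$ is *Eve-positional* over a class of arenas if, in every $L$-game on such an arena, Eve wins from each vertex of her winning region with some positional strategy. It is *uniformly Eve-positional* over the class if, in every such game, one positional strategy wins from the whole winning region.

## 3 Characterisation of Eve-positional languages

We now prove Theorem 1. We begin with an example of the interleaving phenomenon on which the proof rests.

**Example 4.** Let $L\subseteq\{a,b\}^\omega$ consist of the words with finitely many factors $bb$. Membership does not depend on finite prefixes, so (P1) and (P2) hold. For (P3), suppose that $(vv')^\omega\in L$. Then $vv'$ contains no $bb$. If both $v^\omega$ and $v'^\omega$ were outside $L$, both $v$ and $v'$ would begin and end with $b$, which is impossible.

Now take $(x_1,x_2,x_3)=(ab,ba,a)$ and $(y_1,y_2,y_3)=(a,ab,ba)$. Neither $(x_1x_2x_3)^\omega$ nor $(y_1y_2y_3)^\omega$ is in $L$, but the obvious interleaving $(x_1y_1x_2y_2x_3y_3)^\omega$ is. If pieces may be reordered and repeated, we recover a word outside $L$: append $x_1y_3$ to the period.

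We first treat the easy direction.

**Lemma 5.** *For an ω-regular language $L$, each of (b) and (d) implies (a).*

*Proof.* Suppose that one of the properties fails. In each case we build a finite ε-free Eve-only arena in which a single vertex $o$ offers a choice. A path labelled by the empty word is just the vertex $o$.

If (P1) fails, there are $w\in u^{-1}L\setminus u'^{-1}L$ and $w'\in u'^{-1}L\setminus u^{-1}L$. By Theorem 2 we may take them ultimately periodic. Let two paths labelled $u$ and $u'$ lead to $o$, and let two lassos labelled $w$ and $w'$ leave $o$ without returning. Eve wins from the start of either path, but needs different choices at $o$. This refutes (d). Adding a vertex of Adam with an ε-move to each of the two starting vertices refutes (b).

If (P2) fails, we may likewise take $w\in(uv)^{-1}L\setminus u^{-1}L$ ultimately periodic. Use a path $u$ to $o$, a cycle $v$ on $o$, and a lasso $w$ leaving $o$. Eve wins by producing $uvw$, whereas positional strategies produce $uv^\omega$ or $uw$ and lose.

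If (P3) fails, use a path $u$ to $o$ and two cycles $v$ and $v'$ on $o$. Eve wins by alternating between the cycles, whereas positional strategies produce $uv^\omega$ or $uv'^\omega$ and lose. In the last two cases, both (b) and (d) fail. ∎

**Remark 6.** The formal definitions in [5] use ε-free arenas and let the strategy depend on the initial vertex, while the necessity proof there draws edges labelled by possibly empty words. Under the formal definitions, (a) is still sufficient, by (c). The proof above also gives the necessity of (P2) and (P3), and of (P1) for non-empty $u,u'$: merge the two starting vertices into one vertex of Adam.

The remaining instance of (P1) is not necessary under those definitions. Over $C=\{a,b,c\}$, let $K=\{a^\omega\}\cup a^*bC^\omega$ and $L=cC^\omega\cup aK$. Then (P1) fails for $u=\varepsilon$, $w=c^\omega$, $u'=a$, $w'=b^\omega$. In an ε-free arena, call a move *safe* if it is labelled $b$, or if it is labelled $a$ and leads to Eve's winning region for $K$. Any positional choice of safe moves wins $K$ from that region. A winning first move for $L$ is either a $c$-move, which wins at once, or a safe $a$-move. In both cases Eve can keep that move at the initial vertex, if she owns it, and play safely elsewhere. So she wins positionally from each vertex of her winning region.

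We turn to the difficult direction, starting with its algebraic part. In the next two lemmas, $M$ is a finite monoid and $W\subseteq M$ satisfies, for all $s,t\in M$:

- **(W1)** if $st\in W$, then $ts\in W$;
- **(W2)** if $st\in W$, then $s\in W$ or $t\in W$;
- **(W3)** if $s\in W$, then $s^k\in W$ for all $k\ge1$.

One should think of $W$ as the set of winning cycles. Put $R(s)=\{t\in M\mid st\in W\}$. Then:

- **(R1)** if $R(s)\subseteq R(s')$, then $R(st)\subseteq R(s't)$ for all $t$;
- **(R2)** if $z\notin W$, then $R(sz)\subseteq R(s)$ for all $s$.

The first fact is immediate. For the second, $szt\in W$ gives $z(ts)\in W$ by (W1), then $ts\in W$ by (W2), and finally $st\in W$.

**Lemma 7.** *If $e$ is minimal among the idempotents in $W$, then the sets $R(s)$, for $s\in eM$, are totally ordered by inclusion.*

*Proof.* For $s\in eMe$, properties (W2) and (W3) and the minimality of $e$ give
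$$s\in W\iff s^N\in W\iff s^N=e\iff s\text{ is invertible in }eMe .$$
So $W\cap eMe$ is closed under products. The same then holds for $W\cap eM$. Indeed, for $s,s'\in eM$ we have $(se)(s'e)=ss'e$, and by (W1) an element $s=es$ of $eM$ is in $W$ exactly when $se$ is.

Now let $s,s'\in eM$, $t\in R(s)$ and $t'\in R(s')$. Then $(st)(s't')\in W$, so $(ts')(t's)\in W$ by (W1). By (W2) and (W1), $t\in R(s')$ or $t'\in R(s)$. Hence $R(s)$ and $R(s')$ are comparable. ∎

An *interleaving* of $x_1,\dots,x_n$ and $y_1,\dots,y_m$, where $n,m\geq1$, is a product $x_{i_1}y_{j_1}\cdots x_{i_r}y_{j_r}$ with $\{i_1,\dots,i_r\}=\{1,\dots,n\}$ and $\{j_1,\dots,j_r\}=\{1,\dots,m\}$.

**Lemma 8 (Interleaving).** *Suppose that $x_1,\dots,x_n,y_1,\dots,y_m$ generate $M$, and that $x_1\cdots x_n\notin W$ and $y_1\cdots y_m\notin W$. Then some interleaving is not in $W$.*

*Proof.* Let $\bar x_i=x_{i+1}\cdots x_nx_1\cdots x_{i-1}$, and define $\bar y_j$ likewise. By (W1), neither $a\bar a$ nor $\bar aa$ is in $W$, for any generator $a$. This has two consequences.

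(A) *There is no $s$ with $sM\subseteq W$.* Write $s=a_1\cdots a_r$ as a product of generators. Applying (R2) and (R1) $r$ times gives $R(a_1\cdots a_r\bar a_r\cdots\bar a_1)\subseteq R(1)=W\ne M$, so $sM\not\subseteq W$.

(B) *If $R(s)\subseteq R(sx_i)$ for all $i$, then $R(s)=R(sx_i)$ for all $i$; the same holds for the $y_j$.* By (R1) and induction, $R(s)\subseteq R(st)$ for every product $t$ of the $x_i$. Taking $t=\bar x_i$ and using (R1) and (R2), we get $R(sx_i)\subseteq R(s\bar x_ix_i)\subseteq R(s)$.

Let $X=\{x_1,\dots,x_n\}$, and let $T$ be the submonoid generated by the products $x_iy_j$. The $N$-th power of an interleaving is an idempotent interleaving, so we can choose $f$ minimal among idempotent interleavings. For $t\in T$, the element $(ftf)^N$ is an idempotent interleaving below $f$, and hence equals $f$.

We claim that $f\notin W$. Otherwise, choose $e\le f$ minimal among the idempotents in $W$. By Lemma 7, there is a least set $R_0$ among the $R(s)$ with $s\in eT\cup eTX$. By (B):

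- if $s\in eT$ and $R(s)=R_0$, then $R(sx_i)=R_0$ for all $i$, since $sx_i\in eTX$;
- if $s\in eTX$ and $R(s)=R_0$, then $R(sy_j)=R_0$ for all $j$, since $sy_j\in eT$.

By the second point, we can fix $s=et_0$ with $t_0\in T$ and $R(s)=R_0$. By the first, $R(sx_i)=R(s)$ for all $i$. Then (R1) and the second point give $R(sy_j)=R(sx_1y_j)=R(s)$ for all $j$. By (R1) and induction,
$$R(st)=R(s)\quad\text{for all }t\in M.$$
Now $e=e(ft_0f)^N=et_0f(ft_0f)^{N-1}$ belongs to $sM$. Hence $R(st)=R(e)$ for all $t$. Since $1\in R(e)$, this gives $sM\subseteq W$, contradicting (A). ∎

From now on, $\mathcal A$ is a deterministic parity automaton recognising $L$, with the notation of Section 2.2. An extension is *ε-complete* if, for all states $p,q$ and every even $k\le d$, it contains $p\xrightarrow{\varepsilon:k}q$ or $q\xrightarrow{\varepsilon:k+1}p$.

**Lemma 9.** *If $L$ satisfies the local preference properties, then every inclusion-maximal sound extension $\Delta$ of $\mathcal A$ is ε-complete.*

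*Proof.* We first describe what can prevent a transition from being added.

*Claim. Let $\tau=(p\xrightarrow{\varepsilon:\ell}q)\notin\Delta$, where $\ell\le d+1$ and $L_q\subseteq L_p$. Then $L_p=L_q$, and there are possibly empty paths $\rho_1,\dots,\rho_n$ in $\Delta$ from $q$ to $p$ such that $(\rho_1\tau\cdots\rho_n\tau)^\omega$ is bad.*

Every finite path in $\Delta\cup\{\tau\}$, say from $r$ to $r'$ with label $z$, satisfies
$$zL_{r'}\subseteq L_r. \tag{$*$}$$
It suffices to check this on single transitions. For $\tau$ it is the hypothesis. For a transition of $\Delta$, append an accepting path of $\mathcal A$ and use soundness. By $(*)$, every suffix of a bad path in $\Delta\cup\{\tau\}$ is bad.

By maximality, $\Delta\cup\{\tau\}$ has a bad path. The bad paths from a given state form an ω-regular language over the alphabet of transitions, since the condition on the label is checked by running $\mathcal A$ on it. By Theorem 2, some bad path is ultimately periodic. Its period contains $\tau$, because its suffixes are bad and $\Delta$ is sound. So it has a suffix $(\rho_1\tau\cdots\rho_n\tau)^\omega$ as required.

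Let $x$ be the label of the path $\rho_1\tau\cdots\tau\rho_n$ from $q$ to $p$. By badness, $x\neq\varepsilon$ and $x^\omega\notin L_q$. By $(*)$, $xL_p\subseteq L_q$. As $L_q$ is a residual of $L$, (P2) gives $L_p\subseteq L_q$. This proves the claim.

Suppose now that, for some even $k\le d$, neither $\tau=(p\xrightarrow{\varepsilon:k}q)$ nor $\tau'=(q\xrightarrow{\varepsilon:k+1}p)$ is in $\Delta$. By (P1), the residuals $L_p$ and $L_q$ are comparable. The claim thus applies to one of the two transitions and gives $L_p=L_q=:K$. It then applies to both, and gives bad paths
$$(\rho_1\tau\cdots\rho_n\tau)^\omega\qquad\text{and}\qquad(\rho'_1\tau'\cdots\rho'_m\tau')^\omega ,$$
where the $\rho_i$ go from $q$ to $p$ in $\Delta$, and the $\rho'_j$ go from $p$ to $q$ in $\Delta$.

Let $P$ be the submonoid of $C^*$ generated by the labels of the $\rho_i$ and the $\rho'_j$. By $(*)$, $zK\subseteq K$ for all $z\in P$. Put
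$$M=h(P),\qquad W=\{h(z)\mid z\in P,\ z^\omega\in K\}.$$
For $z\in P$, we have $h(z)\in W$ exactly when $z^\omega\in K$. Property (W1) holds because $(z'z)^\omega=z'(zz')^\omega$ and $z'K\subseteq K$. Property (W2) follows from (P3), the case of an empty factor being trivial, and (W3) is clear.

Let $x_i$ and $y_j$ be the images under $h$ of the labels of $\rho_i$ and $\rho'_j$. The two bad paths show that $x_1\cdots x_n\notin W$ and $y_1\cdots y_m\notin W$. Lemma 8 therefore provides a cycle
$$\rho=\rho_{i_1}\rho'_{j_1}\cdots\rho_{i_r}\rho'_{j_r}$$
on $q$ in $\Delta$ that uses every $\rho_i$ and every $\rho'_j$, and whose label $z$ satisfies $z^\omega\notin K$. This label is non-empty, since some $\rho_i$ has a non-empty label.

Finally, let $\alpha$ be the least priority on the $\rho_i$, and $\beta$ the least priority on the $\rho'_j$, with $\min\emptyset=\infty$. Bad paths are accepting, so $\min(\alpha,k)$ and $\min(\beta,k+1)$ are even. The latter forces $\beta$ to be even and at most $k$. The least priority on $\rho$ is therefore
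$$\min(\alpha,\beta)=\min(\min(\alpha,k),\beta),$$
which is even. So $\rho^\omega$ is a bad path in $\Delta$, a contradiction. ∎

**Lemma 10.** *If $\mathcal A$ has a sound ε-complete extension $\Delta$, then $L$ is uniformly Eve-positional over all arenas.*

*Proof.* Consider an $L$-game with vertex set $V$. Form the parity game on $V\times Q$ in which $(v,q)$ belongs to the owner of $v$. It has a move $(v,q)\xrightarrow{k}(v',q')$ for each move $v\xrightarrow{c}v'$, where $q\xrightarrow{c:k}q'$ is the unique transition of $\Delta_0$ from $q$ labelled $c$. Plays from $v$ correspond bijectively to plays from $(v,q_0)$, with the same winner. So Eve wins from $v$ exactly when $(v,q_0)$ lies in her winning region $Z$ of the parity game.

Let $\sigma$ be the positional strategy given by Theorem 3. Let $H$ be the graph on $Z$ formed by the moves of $\sigma$ and all moves of Adam. These moves do not leave $Z$, and every infinite path of $H$ is accepting.

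*Signatures.* For odd $j<d$, write $z\succ_jz'$ if $H$ has a path from $z$ to $z'$ whose least priority is $j$. An infinite $\succ_j$-chain would yield a non-accepting path of $H$, so we can define ordinals
$$\lambda_j(z)=\sup\{\lambda_j(z')+1\mid z\succ_jz'\}.$$
To break ties, number the states and let $\lambda_{d+1}(v,q)$ be the number of $q$. For $z,z'\in Z$ and $k\le d+1$, write $z\rhd_kz'$ if $\lambda_j(z)\ge\lambda_j(z')$ for all odd $j\le k$, with strict inequality if $j=k$. We need two facts.

1. Every edge $z\xrightarrow{k}z'$ of $H$ satisfies $z\rhd_kz'$. Indeed, for odd $j\le k$, the relation $z'\succ_jz''$ implies $z\succ_jz''$; and if $k$ is odd, then $z\succ_kz'$.
2. If $z_0\rhd_{k_0}z_1\rhd_{k_1}\cdots$, then the least $k$ occurring infinitely often is even. Otherwise $\lambda_k$ would eventually never increase, and would decrease infinitely often.

*One state for each vertex.* For $v\in V$, let $Q_v=\{q\mid(v,q)\in Z\}$. Draw an *arrow* from $p$ to $q$ in $Q_v$ if $\Delta$ has a transition $p\xrightarrow{\varepsilon:k}q$ with $(v,p)\rhd_k(v,q)$.

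Any two distinct states $p,q\in Q_v$ are joined by an arrow. To see this, let $k+1$ be the least odd index at which the values $\lambda_j(v,p)$ and $\lambda_j(v,q)$ differ, and name the states so that $\lambda_{k+1}(v,q)>\lambda_{k+1}(v,p)$. Then both $(v,p)\rhd_k(v,q)$ and $(v,q)\rhd_{k+1}(v,p)$ hold, and ε-completeness supplies one of the two matching transitions.

If $Q_v\neq\emptyset$, choose $q_v\in Q_v$ reachable along arrows from as many states as possible, counting itself. It is then reachable from all of $Q_v$. Indeed, a state $p$ that did not reach $q_v$ would receive an arrow from $q_v$, and would be reachable from strictly more states.

*The strategy.* At each of her vertices $v$ with $Q_v\neq\emptyset$, Eve plays the move underlying $\sigma(v,q_v)$. Elsewhere she fixes any move. This strategy is positional.

Let $v_0\xrightarrow{c_0}v_1\xrightarrow{c_1}\cdots$ be a play that follows it, with $(v_0,q_0)\in Z$. We lift the play to $Z$, starting from $(v_0,q_0)$. From the current pair $(v_i,p)$, first follow arrows to $(v_i,q_{v_i})$. Then take the move of the parity game that corresponds to $v_i\xrightarrow{c_i}v_{i+1}$. This move is in $H$, since it is either Adam's or the one chosen by $\sigma$.

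On second components, we obtain a path in $\Delta$ from $q_0$ with the infinite label $c_0c_1\cdots$. Each step of priority $k$ satisfies $\rhd_k$, by fact 1 or by the definition of arrows. By fact 2 the path is accepting, and by soundness its label is in $L$. So the strategy wins from the whole winning region. ∎

*Proof of Theorem 1.* Assume (a). There are finitely many extensions of $\mathcal A$, and $\Delta_0$ is sound, so there is a maximal sound extension. It is ε-complete by Lemma 9, and Lemma 10 gives (c). Clearly (c) implies (b) and (d), and each of these implies (a) by Lemma 5. ∎
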